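# ON THE COMPLEXITY OF STRICT APPROXIMATE VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## PREFACE

A strict $e$-solution of a convex vector optimization problem is within $e$ of the optimum in all criteria at once. Suppose that such a point exists, but that the optimal values are unknown. We ask how many evaluations of the objective a randomized method needs, in the worst case, to find a strict $\lambda e$-solution. For $n$ variables, an unrestricted number of criteria, a fixed $\lambda>2$ and a fixed, sufficiently large bound on the range of the objective, the answer is

$$\Big(\frac{\lambda-1}{\lambda-2}\Big)^{n+O(\sqrt n)}.$$

We also treat $1<\lambda\le 2$, a prescribed number of criteria, and the computation of the utopia point. Approximate saddle points can be much harder to find than approximate solutions.

## CONTENTS

1. Introduction
2. Upper Bounds
3. Lower Bounds
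4. The Complexity Theorems
5. References

## 1. INTRODUCTION

This paper asks how hard it is to find the strict approximate solutions studied by Vályi (1986). A feasible point $x$ is an $S(e)$-solution if $f(x)\leqq v+e$, where $v$ is the infimum of the objective $f$, called the strict value or utopia point. Vályi's argument for this notion is that such a point may exist when no exact strict solution does. The definition involves $v$, however, and each component of $v$ is the value of a separate minimization problem. This leads to our question.

*If an $S(e)$-solution is known to exist, how many evaluations of $f$ are needed to find an $S(\lambda e)$-solution?*

Let there be $n$ variables and $m$ criteria, and let $f\leqq v+Be$ on a known convex feasible body. We allow randomization and count only evaluations, each of which returns the whole vector $f(x)$. The central results are the following worst case estimates.

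- For fixed $\lambda>2$ and fixed $B>(\lambda-1)^2/(\lambda-2)$, the number of evaluations is $\min\{m,(\frac{\lambda-1}{\lambda-2})^n\}$, up to a factor $\exp(O(\sqrt n))$.
- The factor 2 is a threshold. With $m$ unrestricted, the number is $n^{n+o(n)}$ for $\lambda=2$ and $n\le B\le 2^n$. For fixed $1<\lambda<2$ and $n$ large enough, it grows at least as a power of $B$. For $\lambda\ge2$ it is polynomial in $\log B$.
- With $m$ unrestricted and $n\le B\le2^n$, polynomially many evaluations suffice exactly when $\lambda$ is at least of the order $n/\log n$.
- For fixed $\lambda>1$ and $B>\lambda^2/(\lambda-1)$, computing $v$ within $\lambda e$ takes $\min\{m,(\frac{\lambda}{\lambda-1})^n\}$ evaluations, up to a polynomial in $n$ and $\log B$.
- For every $\lambda\ge1$, an $S(\lambda e)$-saddle point can require $m$ evaluations in a problem with three variables, one linear constraint and range $O(\lambda m)$.

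The upper bounds use function values only. The lower bounds hold even if each evaluation reveals the germ of $f$ at the point.

The theory of approximate vector optima goes back to Kutateladze (1980) and Loridan (1984). The corresponding saddle point theorems of Vályi (1986) extend those of Zowe (1977). Strict solutions have recently reappeared in the aligned multi-objective optimization of Efroni et al. (2025). The closest work known to us is that of Kretzu, Ullrich and Efroni (2025). They treat convex problems having an $S(e)$-solution and give methods whose rates do not depend on $m$. These methods receive $v$ as input, and the lower bound in that paper concerns one particular method. The lower bounds of Sampaio (2025) concern Pareto stationarity, which is a different task. Our model of computation is that of Nemirovski and Yudin (1983). Other borrowed ideas are credited where they are used.

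Chapter 2 contains the methods. Section 2.1 collects scalar tools, and Section 2.2 analyzes a random search guided by the infimum of the values seen so far. Chapter 3 contains the lower bounds. Section 3.1 constructs a measure on the simplex, and Section 3.2 turns it into a family of problems. The bounds are compared in Section 4.1, and Section 4.2 deals with saddle points.

Throughout, $Y$ is an order complete vector lattice with order $\leqq$, and $e\in Y$ satisfies $e\geqq0$, $e\ne0$. When we speak of $m$ criteria, we mean $Y=\mathbb R^m$ and $e=(1,\dots,1)$, with $Y=\ell_\infty$ for $m=\infty$. The sum of the coordinates of a nonnegative vector $w$ is $|w|$, and $\log$ has base 2. We suppose $n\ge2$ and $B\ge2$. For $\lambda>1$ we write

$$\Pi=\Big(n\log\frac{B\lambda}{\lambda-1}\Big)^{c}.$$

Here and below $c$ is an absolute constant, which may change between occurrences.

**Definition 1.1.**

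Let $F\subset\mathbb R^n$ be a convex body, that is, a compact convex set with interior points. Let $f:F\to Y$ be convex and bounded from below, and put $v=\inf f(F)$. We call $f$ *admissible* if

(i) $f(x)\leqq v+Be$ for all $x\in F$, and

(ii) there is an $x^*\in F$ with $f(x^*)\leqq v+e$.

**Definition 1.2.**

A *method* knows $F$, $Y$, $e$, $B$ and $\lambda$. It queries points $x\in F$, adaptively and possibly at random, and receives $f(x)$. Other computations are free. It solves a task with $N$ queries if, for every admissible $f$, it makes at most $N$ queries and answers correctly with probability at least $2/3$. The tasks are

(V) to find $y\in Y$ with $v\leqq y\leqq v+\lambda e$,

(S) to find $x\in F$ with $f(x)\leqq v+\lambda e$.

We denote by $N_V=N_V(n,m,B,\lambda)$ and $N_S=N_S(n,m,B,\lambda)$ the least numbers of queries that suffice, with $m$ criteria, for every convex body $F\subset\mathbb R^n$.

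## 2. UPPER BOUNDS

### 2.1. Scalar Tools

We first quote the theorem on sampling from convex sets. It originates with Dyer, Frieze and Kannan (1991). The form below combines the rounding procedure of Grötschel, Lovász and Schrijver (1988, Chapter 4) with the random walk of Lovász and Vempala (2006).

**Theorem 2.1.1.**

Let a convex set $L\subset\mathbb R^n$ contain a known ball of radius $r$ and lie in a known ball of radius $R$, and let $0<\delta\le1/2$. With $(n\log\frac{R}{r\delta})^c$ membership tests one can draw a point whose distribution is within total variation distance $\delta$ of the uniform distribution on $L$.

The next proposition is standard. Part (b) follows the idea of pure adaptive search, due to Patel, Smith and Zabinsky (1989).

**Proposition 2.1.1.**

Let $G:F\to\mathbb R$ be convex with $\sup G-\inf G\le B$. Let $0<\eta\le1$ and $0<\delta\le1/2$. Each of the following can be done with $(n\log\frac{B}{\eta\delta})^c$ evaluations of $G$.

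(a) Given $a\in F$ and $t\ge G(a)+\eta$, draw a point within total variation distance $\delta$ of the uniform distribution on $\{x\in F:G(x)\le t\}$.

(b) Find, with probability at least $1-\delta$, a point $a\in F$ with $G(a)\le\inf G+\eta$.

**Proof.**

(a) By John's theorem we can choose affine coordinates in which $F$ lies between the balls of radii $1$ and $n$ about the origin. By convexity the level set contains $(1-\eta/B)a+(\eta/B)F$, and hence a known ball of radius $\eta/B$. Theorem 2.1.1 applies.

(b) Put $\eta'=\eta/(n+2)$ and fix $\bar x$ with $G(\bar x)\le\inf G+\eta'$. For any current point $a$, the set $L=\{G\le G(a)+\eta'\}$ contains $\bar x$. A uniform point of $L$ lies in $\frac1{n+1}\bar x+\frac n{n+1}L$ with probability $(\frac n{n+1})^n>\frac13$.

Replace $a$ by the best of $q$ independent uniform points of $L$. Except with probability $(2/3)^q$, the gap $g=G(a)-G(\bar x)$ becomes at most $\frac n{n+1}(g+\eta')$. After $T=\lceil(n+1)\ln(B/\eta')\rceil$ such steps we have $g\le(n+1)\eta'$, as required. Take the least $q$ with $T(2/3)^q\le\delta/2$, and draw the points by (a) with accuracy $\delta/(2Tq)$.

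∎

If $u\in Y$ lies between two multiples of $e$, put

$$\gamma(u)=\min\{t\in\mathbb R:u\leqq te\}.$$

The minimum exists because $Y$ is Archimedean, and $\gamma$ is monotone and sublinear. Let $f$ be admissible and let $v\leqq y\leqq v+\beta e$ for some $\beta$. Then

$$G_y(x)=\gamma(f(x)-y)$$

is convex, is evaluated with one query, and satisfies

$$\sup G_y-\inf G_y\le B,\qquad G_y(x^*)\le1.\tag{2.1}$$

**Corollary 2.1.1.**

If a vector $y$ with $v\leqq y\leqq v+\beta e$ is known, then an $S((\beta+1+\eta)e)$-solution can be found with probability at least $1-\delta$ using $(n\log\frac B{\eta\delta})^c$ queries.

**Proof.**

By (2.1) and Proposition 2.1.1 (b) we can find $x$ with $f(x)\leqq y+(1+\eta)e$.

∎

**Remark 2.1.1.**

If $v$ itself is known, task (S) thus takes at most $\Pi$ queries for every $\lambda>1$. The exponential costs below come from not knowing $v$.

### 2.2. The Method of the Running Infimum

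The method keeps an infimum $y$ of observed values and samples among the points whose values exceed $y$ by little more than $e$. This set always contains $x^*$. A sample that falls in its homothetic copy with centre $x^*$ improves the bound on all components of $y$ together. We do not have to recognize which sample this is.

**Proposition 2.2.1.**

Let $\kappa>1$, $\rho=\kappa/(\kappa-1)$ and $0<\eta\le1$. For admissible $f$, using $\rho^n(\kappa n\log\frac{B\rho}{\eta})^c$ queries one can find $y\in Y$ and $x\in F$ such that, with probability at least $7/10$,

$$v\leqq y\leqq v+\kappa(1+\eta)e,\tag{2.2}$$

$$f(x)\leqq v+e+\Big(1-\frac1{5n}\Big)(1+2\eta)\kappa e.\tag{2.3}$$

**Proof.**

Put $T=\lceil\kappa\ln(B/\eta)\rceil$ and $q=\lceil\rho^n\ln(20T)\rceil$. We first describe the method with exact sampling. Let $y_0$ be any value of $f$. Given $y_j$, put

$$A_j=\{x\in F:f(x)\leqq y_j+(1+\eta)e\}.$$

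For $j<T$ draw independent uniform points $p_1,\dots,p_q$ of $A_j$, and put

$$y_{j+1}=\inf\{y_j,f(p_1),\dots,f(p_q)\}.$$

Return $y=y_T$ and a uniform point $x$ of $A_T$.

We always have $v\leqq y_j\leqq v+Be$. Hence the convex set $A_j$ contains $x^*$ and has interior points. Put $d_j=\gamma(y_j-f(x^*))$, so that $d_0\le B$.

For $0<\theta<1$, a uniform point $p$ of $A_j$ lies in the subset $\theta x^*+(1-\theta)A_j$ with probability $(1-\theta)^n$. In that event convexity gives

$$f(p)-f(x^*)\leqq(1-\theta)(d_j+1+\eta)e.\tag{2.4}$$

Take $\theta=1/\kappa$, so that $(1-\theta)^n=\rho^{-n}$. Except with probability $T\exp(-q\rho^{-n})\le1/20$, every round contains such a point. Then

$$d_{j+1}\le(1-1/\kappa)(d_j+1+\eta)\qquad(j<T).$$

The right hand side is a contraction in $d_j$ with fixed point $(\kappa-1)(1+\eta)$. Therefore

$$d_T\le(\kappa-1)(1+\eta)+(1-1/\kappa)^TB\le\kappa(1+\eta)-1.$$

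Since $f(x^*)\leqq v+e$, this proves (2.2).

Next apply (2.4) to the output $x$, with $j=T$ and $\theta=1/(5n)$. The required event has probability at least $4/5$. As $d_T+1+\eta\le\kappa(1+2\eta)$, we obtain (2.3).

It remains to implement the sampling. We have $A_j=\{G_{y_j}\le1+\eta\}$. By (2.1) and Proposition 2.1.1 (b) we can find $a$ with $G_{y_j}(a)\le1+\eta/2$, after which part (a) supplies the samples. There are at most $(T+1)(q+1)$ calls to these two procedures. Give each the tolerance $\delta=1/(20(T+1)(q+1))$, and stop it when its query bound is reached. The resulting method can be coupled with the exact one so that they differ with probability at most $1/20$.

The total probability of failure is at most $1/20+1/5+1/20=3/10$. Since $\log(1/\delta)=O(n\log\rho+\log(2T))$, the number of queries is as claimed.

∎

**Theorem 2.2.1.**

(a) If $\lambda>1$, then $N_V\le\Pi\cdot\min\big\{m,\big(\frac{\lambda}{\lambda-1}\big)^n\big\}$.

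(b) If $\lambda\ge2$, then $N_S\le\Pi\cdot\min\big\{m,\big(\frac{\lambda-1}{\lambda-2+1/(10n)}\big)^n\big\}$.

(c) If $1<\lambda<2$, then $N_S\le\Pi\cdot\min\big\{m,\big(\frac{B}{\lambda-1}\big)^n\big\}$.

The bounds given by the $n$-th powers hold for every order complete $Y$.

**Proof.**

At $\lambda=n+2$ the powers in (a) and (b) are less than 3, and increasing $\lambda$ makes the tasks easier. So we may suppose $\lambda\le n+2$. Put $\eta_0=(\lambda-1)/(n+1)\le1$. We first prove the bounds given by the powers.

(a) Use (2.2) with $\eta=\eta_0$ and $\kappa=\lambda/(1+\eta_0)$. Then $\rho=(1+\frac1n)\frac{\lambda}{\lambda-1}$.

(b) Use (2.3) with $\eta=1/(20n)$ and $\kappa=(\lambda-1)/(1-\frac1{10n})$. Since $(1-\frac1{5n})(1+2\eta)\le1-\frac1{10n}$, the error is at most $\lambda e$. The number $\rho$ is the base of the power in (b).

(c) By Rogers and Zong (1997), a convex body $K\subset\mathbb R^n$ can be covered by at most

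$$\frac{\operatorname{vol}(K-H)}{\operatorname{vol}H}\,(n\ln n+n\ln\ln n+5n)\tag{2.5}$$

translates of a convex body $H$. Take $\beta=(\lambda-1-\eta_0)/B$, $K=(1-\beta)F$ and $H=-\beta F$, and discard the translates that miss $K$. We get a set $P\subset F$ of at most $\Pi\,(B/(\lambda-1))^n$ points with $(1-\beta)F\subset P-\beta F$.

For every $x\in F$ some $p\in P$ has the form $(1-\beta)x+\beta x'$ with $x'\in F$, and then $f(p)\leqq f(x)+\beta Be$. Thus $y=\inf f(P)$ satisfies $v\leqq y\leqq v+\beta Be$. Apply Corollary 2.1.1 with $\eta=\eta_0$.

Finally, suppose that $m$ is smaller than the power in question, so that $\log m\le\Pi$. Minimize each component by Proposition 2.1.1 (b), with $\eta=\eta_0$ and $\delta=1/(6m)$. This takes $m\Pi$ queries and gives $v\leqq y\leqq v+\eta_0e$ with probability at least $5/6$. Task (V) is solved. Since $1+2\eta_0\le\lambda$, Corollary 2.1.1 with $\delta=1/6$ solves (S).

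∎

## 3. LOWER BOUNDS

### 3.1. A Measure on the Simplex

In this chapter $\kappa>1$ and $\rho=\kappa/(\kappa-1)$. Let $\Sigma_d=\{w\in\mathbb R^d:w\geqq0,\ |w|\le1\}$. We need many points of $\Sigma_d$ of which only a few can lie below any one vector with coordinate sum $\kappa$.

The construction uses a mixture of an exponential distribution with an atom at zero. This mixture is known from the exponential autoregression of Gaver and Lewis (1980) and from the exponential noise channel of Verdú (1996).

**Proposition 3.1.1.**

For every $d\ge1$ there is a probability measure $\mu$ on $\Sigma_d$ such that

$$\mu\{w:w\leqq b\}\le\tau:=4\sqrt d\,\rho^{1-d}\qquad\text{whenever }b\geqq0,\ |b|\le\kappa.$$

**Proof.**

On $[0,\infty)$ take the measure with a unit atom at $0$ and density $\exp(t)$ at $t>0$. Let $\nu$ be its $d$-fold product, and put $V(r)=\nu\{w:|w|\le r\}$. We have

$$\nu\{w:w\leqq b\}=\exp|b|\qquad(b\geqq0).\tag{3.1}$$

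Also $\int\exp(-\kappa|w|)\,d\nu=(1+\frac1{\kappa-1})^d=\rho^d$. Let $W$ be a random vector with distribution $\rho^{-d}\exp(-\kappa|w|)\,d\nu$. Its coordinates are independent. Each $\kappa W_i$ is exponential with mean $\rho$ with probability $1/\kappa$, and zero otherwise. Its variance is therefore $(2/\kappa-1/\kappa^2)\rho^2=\rho^2-1$.

Let $E$ be an independent exponential variable with mean 1. Then $\kappa|W|+E$ has variance $d(\rho^2-1)+1\le d\rho^2$. Its density at the point $\kappa r>0$ is

$$\int_{|w|\le r}\exp(\kappa|w|-\kappa r)\,\rho^{-d}\exp(-\kappa|w|)\,d\nu=\rho^{-d}\exp(-\kappa r)V(r).$$

A density bounded by $h$ has variance at least $1/(12h^2)$, the uniform density being extremal. Hence for some $r>0$

$$\rho^{-d}\exp(-\kappa r)V(r)\ge\frac1{4\rho\sqrt d}.\tag{3.2}$$

Define $\mu(A)=\nu(rA)/V(r)$ for Borel sets $A\subset\Sigma_d$. For $|b|\le\kappa$, (3.1) and (3.2) give

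$$\mu\{w:w\leqq b\}\le\frac{\exp(\kappa r)}{V(r)}\le\tau.$$

∎

We pass to a finite family by the usual sample compression count.

**Corollary 3.1.1.**

Let $s$ be a positive integer with $s\tau\le1$. There are $w^1,\dots,w^s\in\Sigma_d$ such that, for every $b\geqq0$ with $|b|\le\kappa$, at most $(d+1)\log(2s)$ indices $i$ satisfy $w^i\leqq b$.

**Proof.**

Draw the points independently from $\mu$, and put $j=\lfloor d\log s\rfloor+2$. Suppose that some such $b$ dominates $d+j$ of them. Among these choose $d$ points which include a maximizer of each coordinate. Their supremum has coordinate sum at most $\kappa$ and dominates the other $j$ points.

Condition on the $d$ chosen points and sum over the choices of indices. The probability of this event is at most

$$s^d\binom sj\tau^j\le\frac{s^d}{j!}\le\frac{s^d}{2^{j-1}}<1.$$

So there is a choice for which every $b$ dominates at most $d+j-1\le(d+1)\log(2s)$ points.

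∎

**Remark 3.1.1.**

Put $t=\kappa-1$. A translate $b-t\Sigma_d$ that meets $\Sigma_d$ has $b\in\kappa\Sigma_d$, and it lies below $b$. By Proposition 3.1.1, covering $\Sigma_d$ requires at least $(1+1/t)^{d-1}/(4\sqrt d)$ translates of $-t\Sigma_d$. For fixed $t$, the bound (2.5) is therefore sharp in this case up to a polynomial in $d$. This may be compared with the lower bound $d/t$ that follows from Ambrus (2022).

### 3.2. Problems with a Hidden Criterion

We now construct problems in which every criterion but one is truncated at zero. A method has to discover the exception, and each query can test only a few candidates.

**Theorem 3.2.1.**

Let $1\le k<n$ be an integer, let $B\ge\kappa+\rho=\kappa^2/(\kappa-1)$, and put $M=\min\{m,\rho^{n-k-1}\}$. The inequality

$$N+1\ge\frac{M}{24\,n^{5/2}\log B}\tag{3.3}$$

holds

(a) for $N=N_V$, if $\lambda<\kappa$,

(b) for $N=N_S$, if $\lambda\le1+\kappa(1-3/k)$.

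It remains valid if each query returns the germ of $f$ at the queried point.

**Proof.**

Put $d=n-k$, and let $s$ be the largest multiple of $k$ not exceeding $M/(4\sqrt n)$. If $s=0$, the right hand side of (3.3) is less than 1. Otherwise

$$\frac M{8\sqrt n}\le s\le m,\qquad s\tau\le1.$$

Take $w^1,\dots,w^s$ from Corollary 3.1.1. Since $2s\le B^n$, the bound in that corollary is at most $Q=n^2\log B$.

*The problems.* Write $x=(\xi,\zeta)\in\mathbb R^d\times\mathbb R^k$, and let

$$F=\{(\xi,\zeta)\geqq0:\ |\xi|\le|\zeta|,\ 1\le|\zeta|\le\rho\}.$$

Choose $j(1),\dots,j(s)\in\{1,\dots,k\}$ so that each value occurs $s/k$ times. Let $u^i\in F$ have first block $w^i$ and, as second block, the $j(i)$-th unit vector. On $F$ define

$$\alpha_i(x)=\min\{x_r/u^i_r:\ u^i_r>0\},\qquad g_i(x)=|\zeta|-\kappa\alpha_i(x).$$

The function $g_i$ is convex and continuous, and

$$\alpha_i(x)u^i\leqq x,\qquad0\le\alpha_i(x)\le\zeta_{j(i)}.\tag{3.4}$$

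Since $(\kappa-1)\rho=\kappa$, it follows that $-\kappa\le g_i\le|\zeta|\le\rho$. Moreover

$$g_i(u^i)=1-\kappa,\qquad g_i(\rho u^i)=-\kappa.$$

Let $f^0$ have the components $\max\{g_1,0\},\dots,\max\{g_s,0\}$, followed by zeros. Let $f^i$ be obtained from $f^0$ by replacing its $i$-th component with $g_i$.

The strict value of $f^i$ is $-\kappa$ in coordinate $i$ and zero in all others. At $u^i$ the $i$-th component equals $1-\kappa$ and the others are at most 1. So $u^i$ is an $S(e)$-solution, and $f^1,\dots,f^s$ are admissible.

*The information in a query.* Say that $x$ *exposes* $i$ if $g_i(x)\le0$. In that case (3.4) gives $w^i\leqq\kappa\xi/|\zeta|$, and the last vector has coordinate sum at most $\kappa$. Hence a point exposes at most $Q$ indices. If $x$ does not expose $i$, then $f^i$ and $f^0$ have the same germ at $x$.

Take a method with $N$ queries and fix its random choices. Run it on $f^0$ for at most $N$ queries, assigning an arbitrary output if it gives none. If no query of this run exposes $i$, the run on $f^i$ is identical and has the same output.

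(a) An output $y$ that is correct for $f^i$ has $y_i\le\lambda-\kappa<0$ and all other coordinates nonnegative. It is therefore correct for at most one $i$. So the method succeeds for at most $NQ+1$ indices.

(b) Let $x=(\xi,\zeta)$ be the output. The queries and $x$ together expose at most $(N+1)Q$ indices. At most $s/3$ indices satisfy $\zeta_{j(i)}\ge3|\zeta|/k$. For every remaining $i$ we have, using (3.4) and $|\zeta|\ge1$,

$$g_i(x)>\max\{0,\ |\zeta|(1-3\kappa/k)\}\ge1-3\kappa/k.$$

The error of $x$ in the $i$-th component of $f^i$ is then

$$g_i(x)+\kappa>1+\kappa(1-3/k)\ge\lambda,$$

and the method fails on $f^i$.

In both cases the method succeeds for at most $(N+1)Q+s/3$ indices. The average of the number of successes over its random choices must be at least $2s/3$. Hence $N+1\ge s/(3Q)$, which gives (3.3).

∎

## 4. THE COMPLEXITY THEOREMS

### 4.1. Values and Solutions

**Theorem 4.1.1.**

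If $\lambda>1$ and $B>\lambda^2/(\lambda-1)$, then

$$\Pi^{-1}\min\Big\{m,\Big(\frac\lambda{\lambda-1}\Big)^{n-2}\Big\}\le N_V+1\le\Pi\min\Big\{m,\Big(\frac\lambda{\lambda-1}\Big)^{n}\Big\}.$$

**Proof.**

The upper bound is Theorem 2.2.1 (a). For the lower bound take $k=1$ in Theorem 3.2.1 (a), and let $\kappa$ decrease to $\lambda$.

∎

**Theorem 4.1.2.**

(a) Fix $\lambda>2$ and $B>(\lambda-1)^2/(\lambda-2)$. There is a constant $K$, depending only on $\lambda$, such that for all large $n$ and all $m$

$$\Pi^{-1}\min\Big\{m,\Big(\frac{\lambda-1}{\lambda-2}\Big)^{n-K\sqrt n}\Big\}\le N_S+1\le\Pi\min\Big\{m,\Big(\frac{\lambda-1}{\lambda-2}\Big)^{n}\Big\}.$$

(b) If $n\le B\le2^n$, then $N_S(n,\infty,B,2)=n^{n+o(n)}$.

(c) Let $1<\lambda<2$, $k=\lceil3/(2-\lambda)\rceil$, $n>k$ and $B\ge4$. Then

$$\Pi^{-1}\min\{m,(B-2)^{n-k-1}\}\le N_S+1\le\Pi\min\Big\{m,\Big(\frac B{\lambda-1}\Big)^n\Big\}.$$

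**Proof.**

The upper bounds follow from Theorem 2.2.1. For the lower bounds we use Theorem 3.2.1 (b).

(a) Take $k=\lceil\sqrt n\rceil$ and $\kappa=(\lambda-1)/(1-3/k)$. Then $\kappa\to\lambda-1$, so $B\ge\kappa^2/(\kappa-1)$ for large $n$. Further,

$$\rho=\frac{\lambda-1}{\lambda-2+3/k},\qquad(n-k-1)\log\rho=n\log\frac{\lambda-1}{\lambda-2}-O(\sqrt n).$$

(b) Take $k=\lceil n/\log n\rceil$ and $\kappa=k/(k-3)$, so that $\rho=k/3$. For large $n$ we have $\kappa+\rho\le n\le B$, and $\rho^{n-k-1}=n^{n-o(n)}$.

(c) Choose $\kappa$ so that $\rho=B-2$. Then $1<\kappa\le2$, so $\kappa+\rho\le B$. Also $1+\kappa(1-3/k)\ge2-3/k\ge\lambda$.

∎

**Corollary 4.1.1.**

Let $n\le B_n\le2^n$ and $\lambda_n>1$. Then $N_S(n,\infty,B_n,\lambda_n)$ is bounded by a polynomial in $n$ if and only if the sequence $n/(\lambda_n\log n)$ is bounded.

**Proof.**

For $\lambda>2$ the power in Theorem 2.2.1 (b) is at most $\exp(n/(\lambda-2))$. This proves sufficiency.

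Conversely, let $\lambda_n=o(n/\log n)$ along a subsequence. Apply Theorem 3.2.1 (b) with $k=6$ and $\kappa=2\lambda_n$. For large $n$ in the subsequence we have $\kappa+\rho\le2\lambda_n+2\le B_n$. The number $\rho^{n-7}\ge\exp((n-7)/(2\lambda_n))$ grows faster than every power of $n$.

∎

**Remark 4.1.1.**

For fixed $\lambda>2$ the exponential rate of task (S) equals that of task (V) with $\lambda-1$ in place of $\lambda$. In this sense it is optimal to estimate the utopia point first and then to solve the scalar problem of Corollary 2.1.1. We have not determined whether the term $K\sqrt n$ is necessary, or whether deterministic methods can attain the same rates.

### 4.2. Saddle Points

Consider the minimization of $f:\Delta\to\mathbb R^m$ subject to one linear equation $l(x)=0$. Its Lagrangian is $\Phi(x,S)=f(x)+S\,l(x)$, with $S\in\mathbb R^m$. As in Vályi (1986), a pair $(x_0,S_0)\in\Delta\times\mathbb R^m$ is an $S(\lambda e)$-saddle point if

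$$\Phi(x_0,S)-\lambda e\leqq\Phi(x_0,S_0)\leqq\Phi(x,S_0)+\lambda e\qquad(x\in\Delta,\ S\in\mathbb R^m).\tag{4.1}$$

By Theorem 2.2.5 of that paper, under the Slater-Uzawa condition every $S(e)$-solution can be completed to an $S(e)$-saddle point. We show that the completion can be expensive, whatever loss is allowed. Queries may now be made anywhere in $\Delta$.

**Theorem 4.2.1.**

Let $\lambda\ge1$, $m<\infty$, $\Delta=[0,1]^2\times[-1,1]$ and $l(x)=x_3$. There is a family of convex functions $\Delta\to\mathbb R^m$ with the following properties.

(a) Each component has oscillation at most $18\lambda m$.

(b) For every member, the origin is an $S(e)$-solution and belongs to an $S(e)$-saddle point.

(c) A method that finds an $S(\lambda e)$-saddle point of every member with probability at least $2/3$ needs at least $m$ queries, even if queries return germs.

**Proof.**

Put $L=2\lambda$. For $\sigma\in\{-1,1\}^m$ define

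$$f_i^\sigma(x)=\max\{W_i(x),\ -1+\sigma_iLx_3\},\qquad W_i(x)=L\big(6\,|mx_1-ix_2|+|x_3|-3x_2\big).$$

These functions are convex and take values between $-1-L$ and $L(6m+1)$. This proves (a).

On the feasible set we have $f^\sigma\geqq-e$, while $f^\sigma(0)=0$. Also $\Phi(x,-L\sigma)\geqq-e$ on $\Delta$, and $\Phi(0,S)=0$ for all $S$. This proves (b).

Let $(x_0,S_0)$ satisfy (4.1). The first inequality forces $l(x_0)=0$, so $\Phi(x_0,S_0)\geqq-e$. At $x=(i/m,1,-\sigma_i)$ we have $f_i^\sigma(x)=-1-L$. The second inequality then gives

$$\sigma_i(S_0)_i\le\lambda-L<0.$$

Thus a saddle point determines $\sigma$.

The germ of $f_i^\sigma$ at $x$ does not depend on $\sigma_i$ unless $W_i(x)\le-1+L|x_3|$. This inequality implies $x_2>0$ and $|mx_1/x_2-i|<1/2$, which is possible for at most one $i$. Hence each query has at most two possible answers.

With its random choices fixed, a method with $N$ queries therefore has at most $2^N$ outputs, and each is correct for at most one $\sigma$. Averaging gives $2^N\ge\frac23\cdot2^m$, so $N\ge m$.

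∎

**Remark 4.2.1.**

The feasible set here is a square. By Theorem 2.2.1 (b), an $S(2e)$-solution of any admissible problem on a square with $B=18\lambda m$ can be found with $(\log B)^c$ queries. For fixed $\lambda$, saddle points can thus require $m$ queries where solutions require only a power of $\log m$.
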